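\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Nor}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf On the complexity of switching linear regression\\ with many modes and non-Gaussian regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In switching (or mixed) linear regression, each output comes from one of $k$ linear models drawn at random, so that every model must be estimated with the data of the others as outliers. For non-Gaussian regressors and arbitrary models, known algorithms are exponential in $k$ or in the dimension $d$. We give quasi-polynomial algorithms under a mild anti-concentration condition on the unknown distribution of the regressors. The condition holds for every bounded distribution after a random perturbation of inverse polynomial size. Noiseless models are then recovered exactly in $(d/\alpha)^{\O(\log k)}$ operations, where $\alpha$ is the smallest probability of a model, however close the models are to each other. The same exponent is obtained for approximate recovery with arbitrary probabilities and for learning from noisy data. For these two problems we prove lower bounds. Approximate recovery has statistical query complexity $k^{\Omega(\log k)}$, even for standard Gaussian regressors once the models have intercepts. Learning from noisy data cannot be done in polynomial time unless parities with noise can be learned in polynomial time.
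\end{abstract}

\section{Introduction}

Robust regression is hardest when the outliers form a majority and are themselves structured. This is the usual situation in switching linear regression, where the data are produced by $k$ linear models, or modes, and the mode of each point is not observed \citep{Vidal03,Bako11}. A natural strategy is to look for the modes one at a time by minimizing a saturated loss. \cite{Lauer18} showed that this can be done exactly in $N^{d+\O(1)}$ operations for $N$ points in dimension $d$, and identified the exponential dependence on $d$ as the main limitation of the approach. Random sampling does not remove this dependence: the RANSAC \citep{Fischler81} needs about $k^d$ trials for $k$ equally likely modes. The algebraic method of \cite{Vidal03} is polynomial in $d$, but it fits a polynomial of degree $k$ and is thus exponential in the number of modes. Since the worst case is NP-hard \citep{Yi14,Lauer16}, the question is whether both exponentials can be avoided when the modes are drawn at random.

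For centered Gaussian regressors, this question has been settled in a series of works. The dependence on $k$ went from exponential \citep{Li18} to subexponential \citep{Chen20}, quasi-polynomial \citep{DK20} and finally polynomial \citep{DK25,Cao27}. In particular, \cite{Cao27} learn the distribution of the data in polynomial time at every noise level, and recover noiseless modes exactly without assuming that they are separated. These methods rely on identities specific to the Gaussian law, whereas regressors are rarely chosen by the user. Much less is known for other distributions. The spectral method of \cite{Chaganty13} needs linearly independent modes. List-decodable regression \citep{Karmalkar19,Raghavendra20} covers certifiably anti-concentrated distributions in time $d^{\mathrm{poly}(k)}$. To our knowledge, no algorithm subexponential in $\min(d,k)$ has been given for arbitrary modes and regressors of unknown, non-Gaussian distribution.

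In this paper, we show that the exponent can be brought down to $\O(\log k)$ for a wide class of distributions, which contains all slightly perturbed bounded ones. This holds for the approximate recovery of the frequent modes (Theorem~\ref{thm:approx}), for exact recovery without separation (Theorem~\ref{thm:exact}) and for learning from noisy data (Theorem~\ref{thm:noisy}). Like the RANSAC, the recovery algorithms generate candidate models and rank them with a saturated loss. The gain comes from a geometric fact: once the moments of the modes are known up to degree $\O(\log k)$, a mode is stably determined by $\O(\log k)$ random linear measurements instead of $d$. We also show that the polynomial bounds of the Gaussian case do not extend to this class. The exponent $\log k$ of Theorem~\ref{thm:approx} is optimal for statistical query algorithms (Theorem~\ref{thm:sq}). That of Theorem~\ref{thm:noisy} is optimal up to a factor $\log\log k$ for all algorithms, if learning parities with noise is subexponentially hard (Theorem~\ref{thm:lpn}).

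Several ingredients come from earlier work. Estimating moments by regressing powers of the output is due to \cite{Chaganty13}. The idea that moments of degree $\log k$ confine $k$ points to a set with a small cover is due to \cite{DK20}. Their cover has exponent $\log^2k$, and we obtain $\log k$ by a different construction. Hiding parameters by moment matching and discrete Gaussians goes back to \cite{DKS17} and \cite{Bruna21}. Discrete Gaussian offsets were used by \cite{DGKLP25} to prove a polynomial lower bound for a single linear model with oblivious outliers.

\paragraph{Notation} Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or operator norm. For a multi-index $\beta$, $\g x^\beta$ is a monomial of degree $|\beta|$ and $\partial^\beta$ is the matching partial derivative. For a polynomial $p$, $\|p\|_1$, $\|p\|_2$ and $\|p\|_\infty$ are norms of its vector of coefficients; the first is submultiplicative. A form is a homogeneous polynomial. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The density of $\Nor(0,s^2)$ is written $\mathsf n_s$. Constants hidden in exponents are absolute.

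\paragraph{Paper organization} The estimation problems are defined in Section~\ref{sec:pb} and solved in Section~\ref{sec:algo}. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation}
\label{sec:pb}

The data are independent copies $(\g x_i,y_i)$ of a pair $(\g x,y)\in\R^d\times\R$ with
\begin{equation}\label{eq:model}
 y=\g w_q^T\g x+\eta\,\xi .
\end{equation}
The regressor $\g x$, the index $q$ and the noise $\xi\sim\Nor(0,1)$ are independent. The modes $\g w_q$ are distinct vectors with probabilities $\pi_q$, and their number is at most a known integer $k\geq2$. The law of $\g x$, called the design, is unknown. Models with intercepts correspond to a design whose first coordinate is constant. Throughout the paper,
\[
 m=\lceil\log_2k\rceil+1,\qquad\text{so that}\quad 2k\leq 2^m\leq4k .
\]
Our upper bounds count arithmetic operations and comparisons on real numbers, and draws of Gaussian variables.

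\subsection{Recovery from noiseless data}

From the point of view of robust regression, one wants the models that explain a given fraction of the data, whatever the other modes are.

\begin{problem}[Approximate recovery]\label{pb:approx}
Assume that $\eta=0$ and $\|\g w_q\|\leq1$ for all $q$. Given $\alpha,\epsilon\in(0,1)$, find at most $k$ vectors such that each of them is within distance $\epsilon$ of a mode, and each mode with $\pi_q\geq\alpha$ is within distance $\epsilon$ of one of them.
\end{problem}

When no mode is rare, we ask for an exact answer. Nothing is then assumed on the norms of the modes or on the distances between them.

\begin{problem}[Exact recovery]\label{pb:exact}
Assume that $\eta=0$ and $\pi_q\geq\alpha$ for all $q$, with $\alpha\in(0,1/2]$ given and $k\leq1/\alpha$. Find the set of modes.
\end{problem}

\subsection{Learning from noisy data}

With noise, nearby modes cannot be told apart from few data. The target is then the conditional density $f(y\mid\g x)=\sum_q\pi_q\,\mathsf n_\eta(y-\g w_q^T\g x)$.

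\begin{problem}[Density estimation]\label{pb:noisy}
Assume that $\|\g w_q\|\leq1$ for all $q$. Given $\eta\in(0,1]$ and $\epsilon\in(0,1)$, find a conditional density $\hat f$, together with a procedure to sample from it, such that $\E_{\g x}\int|\hat f(y\mid\g x)-f(y\mid\g x)|\,dy\leq\epsilon$.
\end{problem}

\section{Algorithms with quasi-polynomial time-complexity}
\label{sec:algo}

Recovery requires some condition on the design. Indeed, let $\g x$ be uniform on the canonical basis and one more vector $\g a$, and take two equally likely modes $\pm\g s$ with $\g s\in\{-1,1\}^d$ and $\g a^T\g s=0$. The law of the data does not depend on $\g s$, and finding a mode amounts to solving the partition problem. The following assumption excludes such designs.

\begin{assumption}\label{ass:design}
We have $\|\g x\|\leq1$ almost surely and, for a known $\phi\geq2$,
\begin{itemize}
\item[a)] $\P(|\g u^T\g x|\leq t)\leq\phi t$ for all unit vectors $\g u$ and all $t>0$;
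\item[b)] $\P(|p(\g x)|<\phi^{-j}\|p\|_\infty)\leq1/4$ for all forms $p$ of degree $j\in\{1,\dots,2m\}$.
\end{itemize}
\end{assumption}

We first show that a weak smoothness property suffices for this.

\begin{definition}
A random vector $\g z$ is $\psi$-smooth if, for each $l$, the law of $z_l$ given the other coordinates has a density whose supremum has expectation at most $\psi$.
\end{definition}

\begin{lemma}\label{lem:logder}
If $\g z$ is $\psi$-smooth and $p$ is a polynomial of degree at most $j$, then for all $l$ and $t>0$,
\[
 \P\big(|\partial_lp(\g z)|>(j/t)\,|p(\g z)|\big)\leq2j\psi t .
\]
\end{lemma}
\begin{proof}
Fix all coordinates but $z_l$. If the resulting univariate polynomial is constant, the event is empty. Otherwise, $\partial_lp/p=\sum_i1/(z_l-r_i)$ over its at most $j$ complex roots $r_i$. The event then forces $z_l$ to be within $t$ of the real part of a root, which defines a set of length at most $2jt$.
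\end{proof}

\begin{proposition}\label{prop:smooth}
Let $\g z$ be $\psi$-smooth with coordinates in $[-1,1]$, and let $\g x\in\R^d$ be either $\g z/\sqrt d$ or $(1,\g z)/\sqrt d$. Then Assumption~\ref{ass:design} holds with $\phi=512\,m^3d^2\psi$.
\end{proposition}
\begin{proof}
Note that $\psi\geq1/2$. Let $p$ be a form of degree $j$ and write $p(\sqrt d\,\g x)=F(\g z)$, so that $F$ and $p$ have the same coefficients. Choose $\beta$ maximizing $(4d)^{|\beta|}|\partial^\beta F(\g 0)|$; the maximum is at least $\|p\|_\infty$. By Taylor's formula, everywhere on the cube,
\[
 |\partial^\beta F(\g z)-\partial^\beta F(\g 0)|\leq|\partial^\beta F(\g 0)|\sum_{\beta'\neq0}\frac{(4d)^{-|\beta'|}}{\beta'!}\leq(e^{1/4}-1)\,|\partial^\beta F(\g 0)| .
\]
Thus $|\partial^\beta F(\g z)|\geq\frac12(4d)^{-|\beta|}\|p\|_\infty$. Applying Lemma~\ref{lem:logder} to the $|\beta|\leq j$ differentiations that lead from $F$ to $\partial^\beta F$ gives
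\[
 \P\Big(|F(\g z)|<\tfrac12\big(t/(4dj)\big)^j\|p\|_\infty\Big)\leq2j^2\psi t
\]
for $t\leq1$, and the bound is trivial for $t>1$. The choice $t=1/(8j^2\psi)$ yields b). For $j=1$, using $\|\g u\|_\infty\geq1/\sqrt d$, we obtain a) with the constant $18d^2\psi\leq\phi$.
\end{proof}

For example, take an arbitrary random vector and add independent uniform perturbations of width $\sigma$ to its coordinates. The result is $(1/\sigma)$-smooth. Hence, after rescaling, every bounded design satisfies Assumption~\ref{ass:design} with $\phi=\mathrm{poly}(d,m,1/\sigma)$ once it is perturbed. The algorithms observe neither the perturbation nor the unperturbed vector. Unbounded designs, such as Gaussian ones, are handled by discarding the data whose regressor falls outside a large cube, since this preserves~\eqref{eq:model}.

Exact recovery will use other selections of this kind. We call \emph{restriction} of the design its conditional law given an event $\{\g x\in\mathcal E\}$ of probability at least $1/2$. A restriction satisfies a) with $2\phi$ in place of $\phi$, and b) with $1/2$ in place of $1/4$. The design is a restriction of itself.

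\subsection{From the data to the moments}

The moments of the modes are the numbers $\mu_\beta=\sum_q\pi_q\g w_q^\beta$.

\begin{lemma}\label{lem:moments}
Let the regressors follow a restriction of a design satisfying Assumption~\ref{ass:design}. Let $\|\g w_q\|\leq1$ for all $q$ and let $\eta\in[0,1]$ be known. For $\tau,\delta\in(0,1)$, all the $\mu_\beta$ with $|\beta|\leq2m$ can be estimated within $\tau$, with probability at least $1-\delta$, using $(d\phi k)^{\O(m)}(\tau\delta)^{-\O(1)}$ data and operations.
\end{lemma}
\begin{proof}
For $1\leq j\leq2m$, let $Y_j=\E_{\xi'}(y+\mathrm i\eta\xi')^j$ with $\xi'\sim\Nor(0,1)$. This is an explicit real polynomial in $y$, equal to $y^j$ if $\eta=0$, and $\E Y_j^2\leq(2j)^{\O(j)}$. Since all positive powers of $\xi+\mathrm i\xi'$ have mean zero,
\[
 \E[Y_j\mid\g x]=\sum_q\pi_q(\g w_q^T\g x)^j=\g\theta^T\nu(\g x),\qquad\theta_\beta=\frac{j!}{\beta!}\mu_\beta ,
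\]
where $\nu(\g x)$ is the vector of the at most $d^j$ monomials of degree $j$. Hence $\g G\g\theta=\g b$, with $\g G=\E\,\nu(\g x)\nu(\g x)^T$ and $\g b=\E\,Y_j\nu(\g x)$. The entries of $\g G$ and $\g b$ lie in $[-1,1]$, and b) gives $\g G\succeq\frac12\phi^{-2j}d^{-j}\g I$. It thus suffices to estimate these entries within $\tau(d\phi)^{-\O(j)}$ and to solve the linear system. By Chebyshev's inequality, empirical means over the stated number of data achieve this.
\end{proof}

\subsection{From the moments to a list of candidates}

The next lemma is the key to the exponent $\log k$. It says that, on any $k$ points, one random linear measurement satisfies a monic equation of degree $m$ whose coefficients are controlled by $m$ other measurements.

\begin{lemma}\label{lem:monic}
For $\delta\in(0,1)$, there is $L=(k/\delta)^{\O(1)}$, $L\geq 1$, with the following property. Let $\g u_1,\dots,\g u_k\in\R^d$ and let $\g A\in\R^{(m+1)\times d}$ have independent standard Gaussian entries. With probability at least $1-\delta$, there is a form
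\begin{equation}\label{eq:monic}
 P(\g c,t)=t^m+\sum_{1\leq|\beta|\leq m}P_\beta\,\g c^\beta t^{m-|\beta|},\qquad|P_\beta|\leq L^{|\beta|},
\end{equation}
in the variables $(\g c,t)\in\R^m\times\R$ that vanishes at $\g A\g u_1,\dots,\g A\g u_k$.
\end{lemma}
\begin{proof}
We may write $\g A=\g\Omega\g A'$, where $\g A'$ is a standard Gaussian matrix and $\g\Omega$ is an independent uniform orthogonal matrix. The forms of degree $m$ in $m+1$ variables make up a space of dimension $\binom{2m}{m}\geq2^m>k$. We can thus choose, as a function of $\g A'$ only, a nonzero form $F$ of degree $m$ that vanishes at all the $\g A'\g u_q$.

The last row $\g e$ of $\g\Omega$ is uniform on the sphere. We write it as $\g z/\|\g z\|$, with $\g z$ a standard Gaussian vector independent of $\g A'$. This vector is $\frac12$-smooth and $F(\g z)\neq0$ almost surely. Put $s=\delta/(2m4^m)$. There are $\binom{2m+1}{m}\leq4^m$ multi-indices of degree at most $m$ in $m+1$ variables. For each nonzero one, apply Lemma~\ref{lem:logder} with $t=s$ to the last differentiation in $\partial^\beta F$. Together with Markov's inequality for $\|\g z\|^2$, this shows that
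\[
 \|\g z\|\leq1/s\qquad\text{and}\qquad|\partial^\beta F(\g z)|\leq(m/s)^{|\beta|}|F(\g z)|\quad\text{for all }\beta,
\]
except with probability $4^mms+(m+1)s^2\leq\delta$. By homogeneity, $|\partial^\beta F(\g e)|\leq(m/s^2)^{|\beta|}|F(\g e)|$.

Now let $P(\cdot)=F(\g\Omega^T\cdot)/F(\g e)$. This form vanishes at the $\g A\g u_q$ and $P(\g 0,1)=1$. The number $\beta!P_\beta F(\g e)$ is a derivative of $F$ at $\g e$ along $|\beta|$ unit vectors, each of $\ell_1$-norm at most $m+1$. Hence~\eqref{eq:monic} holds with $L=m(m+1)/s^2$.
\end{proof}

We exploit this through a test that only involves the moments. Fix $\g A\in\R^{(m+1)\times d}$, a step $h>0$ and $\alpha\in(0,1)$. The score of a point $\g z\in\R^{m+1}$ is
\begin{equation}\label{eq:score}
 S(\g z)=\min_{\deg p\leq m}\ \Big\{\frac1\alpha\sum_q\pi_q\,p\Big(\frac{\g A\g w_q-\g z}{h}\Big)^2+4^m\|p-1\|_2^2\Big\},
\end{equation}
where $p$ ranges over polynomials in $m+1$ variables.

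\begin{lemma}\label{lem:score}
Fix a mode $\g w_q$ and write $\g A\g w_q-\g z=(\g c,t)$. Assume that $\|\g c\|_\infty\leq h$.
\begin{itemize}
\item[i)] If $\pi_q\geq\alpha$ and $|t|\leq h$, then $S(\g z)\geq1/2$.
\item[ii)] If a form $P$ as in~\eqref{eq:monic} vanishes at $\g A(\g w_{q'}-\g w_q)$ for all $q'$, and $|t|\geq32m^22^mLh$, then $S(\g z)\leq1/16$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Part i)} Let $s=\|p-1\|_1$. As $p$ has at most $4^m$ coefficients, the second term in~\eqref{eq:score} is at least $s^2$. Since $p\geq1-s$ on $[-1,1]^{m+1}$, the first term is at least $\max(1-s,0)^2$. The sum is at least $1/2$.

\emph{Part ii)} Take $p(\g\zeta)=P(h\g\zeta-(\g c,t))/(-t)^m$. At $\g\zeta=(\g A\g w_{q'}-\g z)/h$, the argument of $P$ is $\g A(\g w_{q'}-\g w_q)$, so the first term in~\eqref{eq:score} is zero. By homogeneity,
\[
 p(\g\zeta)=P\Big(\frac{c_1-h\zeta_1}{t},\dots,\frac{c_m-h\zeta_m}{t},\,1-\frac{h\zeta_{m+1}}{t}\Big).
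\]
The polynomials $(c_i-h\zeta_i)/t$ and $h\zeta_{m+1}/t$ have $\ell_1$-norm at most $\rho=2h/|t|$. There are at most $m^i$ multi-indices of degree $i$ in $m$ variables. Therefore,
\[
 \|p-1\|_1\leq(1+\rho)^m-1+\sum_{i=1}^m(mL\rho)^i(1+\rho)^{m-i}\leq(1+\rho+mL\rho)^m-1\leq e^{2m^2L\rho}-1 .
\]
Since $2m^2L\rho\leq2^{-m}/8$, this is at most $2^{-m}/4$. The second term in~\eqref{eq:score} is thus at most $1/16$.
\end{proof}

In other words, once the first $m$ coordinates of $\g z$ match those of $\g A\g w_q$, the score reveals the last one. Algorithm~\ref{alg:list} guesses these $m$ coordinates once and reuses them with $d$ different last rows of $\g A$.

\begin{algorithm}
\caption{Candidate models from the moments\label{alg:list}}
\begin{algorithmic}
\REQUIRE estimates of $\mu_\beta$ for $|\beta|\leq2m$, a probability $\alpha$, a range $R$ and a step $h$.
\STATE Draw independent standard Gaussian vectors $\g a_1,\dots,\g a_m,\g v_1,\dots,\g v_d\in\R^d$.
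\STATE For $l\leq d$, let $\hat S_l$ be the score~\eqref{eq:score} for the matrix $\g A_l$ with rows $\g a_1,\dots,\g a_m,\g v_l$, computed from the estimated moments.
\STATE Set $\Gamma=h\Z\cap[-R-h,R+h]$ and $\mathcal W=\emptyset$.
\FORALL{$\g c\in\Gamma^m$}
 \STATE For each $l\leq d$, look for some $t_l\in\Gamma$ with $\hat S_l(\g c,t_l)\geq1/4$.
 \IF{all the $t_l$ were found}
  \STATE Add to $\mathcal W$ the solution $\g w$ of $\g v_l^T\g w=t_l$, $l=1,\dots,d$.
 \ENDIF
\ENDFOR
\RETURN $\mathcal W$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:list}
Let $\|\g w_q\|\leq1$ for all $q$, let $\alpha,\epsilon,\delta\in(0,1)$ and put $Q=dk/(\alpha\epsilon\delta)$. Suppose that the moments of degree at most $2m$ are known within $Q^{-Cm}$, for a large enough absolute constant $C$. For suitable $R$ and $h$, with probability at least $1-\delta$, Algorithm~\ref{alg:list} returns in $Q^{\O(m)}$ operations a list that contains a vector within $\epsilon$ of every mode with $\pi_q\geq\alpha$.
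\end{proposition}
\begin{proof}
Let $\g V$ be the matrix with rows $\g v_l$. The norm of the $l$th column of $\g V^{-1}$ is the inverse of the distance from $\g v_l$ to the span of the other rows, and this distance is distributed as $|\Nor(0,1)|$. Thus, for some $R=(dm/\delta)^{\O(1)}$, with probability at least $1-\delta/2$, the norms of $\g V^{-1}$ and of all the $\g a_i$ and $\g v_l$ are at most $R$. For each pair $(q,l)$, apply Lemma~\ref{lem:monic} to $\g A_l$ and the points $\g w_{q'}-\g w_q$, with failure probability $\delta/(2kd)$. This defines $L=Q^{\O(1)}$. We work on the intersection of all these events and set
\[
 h=\frac{\epsilon}{32m^22^mLR\sqrt d}=Q^{-\O(1)} .
\]

The sum over $q$ in~\eqref{eq:score} is a quadratic form in the coefficients of $p$. For $\g z\in\Gamma^{m+1}$, each entry of its matrix is a linear combination of moments of degree at most $2m$, with coefficients of total absolute value $Q^{\O(m)}$. For $C$ large enough, this matrix is therefore known within $\alpha/100$ in operator norm. If $\Phi(p)$ is the objective in~\eqref{eq:score} and $\hat\Phi(p)$ is its estimate, then
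\[
 |\hat\Phi(p)-\Phi(p)|\leq\|p\|_2^2/100\leq(1+\Phi(p))/50 .
\]
Hence the estimated score is above $1/4$ in case i) of Lemma~\ref{lem:score}, and below $1/4$ in case ii). Moreover, $\hat\Phi$ is a strictly convex quadratic, so its minimum is obtained from a linear system. As $|\Gamma|=Q^{\O(1)}$, the total cost is $Q^{\O(m)}$.

Now let $\pi_q\geq\alpha$, and let $\g c\in\Gamma^m$ be nearest to $(\g a_i^T\g w_q)_{i\leq m}$. By case i), a suitable $t_l$ exists for every $l$. By case ii), any $t_l$ found by the algorithm satisfies $|t_l-\g v_l^T\g w_q|<\epsilon/(R\sqrt d)$. The vector added to $\mathcal W$ is thus within $\epsilon$ of $\g w_q$.
\end{proof}

\subsection{Approximate recovery via a saturated loss}

The spurious candidates are removed with the saturated $\ell_0$-loss,
\[
 J_0(\g w)=|\{i\leq N:|y_i-\g w^T\g x_i|>\epsilon_0\}| .
\]

\begin{theorem}\label{thm:approx}
If the regressors follow a design satisfying Assumption~\ref{ass:design}, or a restriction of it, then Problem~\ref{pb:approx} can be solved with probability at least $1-\delta$ using $\big(d\phi k/(\alpha\epsilon\delta)\big)^{\O(\log k)}$ data and operations.
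\end{theorem}
\begin{proof}
Put $\epsilon_1=\epsilon/3$ and $\epsilon_0=\alpha\epsilon_1/(8\phi)$. Lemma~\ref{lem:moments} and Proposition~\ref{prop:list}, each with failure probability $\delta/3$, give a list $\mathcal W$ of accuracy $\epsilon_0$. Draw enough new data for $J_0(\g w)/N$ to be within $\alpha/4$ of its mean for all $\g w\in\mathcal W$, with probability $1-\delta/3$. Keep the candidates with $J_0(\g w)<(1-\alpha/2)N$.

If $\g w$ is within $\epsilon_0$ of a mode with $\pi_q\geq\alpha$, then $\P(|y-\g w^T\g x|\leq\epsilon_0)\geq\alpha$, and $\g w$ is kept. If $\g w$ is farther than $\epsilon_1$ from all modes, then a) bounds this probability by $2\phi\epsilon_0/\epsilon_1=\alpha/4$, and $\g w$ is rejected.

Return a maximal subset of the kept candidates with pairwise distances above $2\epsilon_1$. Its members are within $\epsilon_1$ of distinct modes, so there are at most $k$ of them. Each mode with $\pi_q\geq\alpha$ is within $\epsilon_0+2\epsilon_1\leq\epsilon$ of one of them.
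\end{proof}

\subsection{Exact recovery}

Theorem~\ref{thm:approx} cannot directly separate modes that are extremely close to each other, since its cost depends on $1/\epsilon$. Keeping only the points near a candidate does not help either: other modes would enter the selection for some values of $\g x$ and bias the moments. Instead, Algorithm~\ref{alg:exact} splits the modes into two groups and discards the regressors at which the groups could be confused. The remaining points are classified without error, which yields two smaller instances of the model~\eqref{eq:model}.

\begin{algorithm}
\caption{Exact switching regression\label{alg:exact}}
\begin{algorithmic}
\REQUIRE a source of noiseless data (new data are drawn at each step), and $k$, $\alpha$, $\phi$.
\STATE Set $\Delta=1/(256\phi^3)$, $\epsilon=\Delta/(8k^4\phi)$ and $\delta=1/(100k)$.
\STATE Compute the least squares estimate $\hat{\g w}$ on a first sample.
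\STATE Compute $\rho=4\phi\max_i|y_i-\hat{\g w}^T\g x_i|$ on a second sample.
\IF{$\rho=0$}
 \RETURN $\{\hat{\g w}\}$
\ENDIF
\STATE Apply Theorem~\ref{thm:approx} with $\alpha,\epsilon,\delta$ to the outputs $\tilde y=(y-\hat{\g w}^T\g x)/\rho$, to get a set $\mathcal C$.
\STATE Split $\mathcal C$ into nonempty sets $\mathcal C_1,\mathcal C_2$ at distance at least $\Delta/(2k)$ from each other.
\STATE Let $\mathcal E=\{\g x:|(\g c-\g c')^T\g x|>2\epsilon\text{ for all }\g c\in\mathcal C_1,\ \g c'\in\mathcal C_2\}$.
\FOR{$b=1,2$}
 \STATE Call the algorithm on the data $(\g x,y)$ such that $\g x\in\mathcal E$ and $\min_{\g c\in\mathcal C_b}|\tilde y-\g c^T\g x|\leq\epsilon$.
\ENDFOR
\RETURN the union of the two results
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:design}, with probability at least $9/10$, Algorithm~\ref{alg:exact} solves Problem~\ref{pb:exact} using $(d\phi/\alpha)^{\O(\log k)}$ data and operations.
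\end{theorem}
\begin{proof}
We maintain the following invariant. In a call at depth $r\leq k-1$, the regressor follows the design conditioned on an event of probability at least $1-r/(2k)$. The mode is independent of it and follows $\pi$ conditioned on a nonempty set of at most $k-r$ modes. In particular, the call sees a restriction of the design, and its modes have probabilities at least $\alpha$. Let $D$ be the diameter of its set of modes.

\emph{Finding the scale.} By a), $|\g u^T\g x|>1/(4\phi)$ with probability at least $1/2$ for every unit vector $\g u$. Hence $\E\,\g x\g x^T\succeq\g I/(32\phi^2)$. With $\mathrm{poly}(d\phi/\delta)$ data, the empirical version of this matrix is at least $\g I/(64\phi^2)$ with probability $1-\delta$. For each mode $\g w_q$ of the call, all the residuals $y_i-\g w_q^T\g x_i$ are bounded by $D$. The normal equations thus give
\[
 M:=\max_q\|\g w_q-\hat{\g w}\|\leq64\phi^2D .
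\]
If there is one mode, then $M=\rho=0$ and this mode is returned. Otherwise $M>0$. A new point has $|y-\hat{\g w}^T\g x|\leq M$, and $|y-\hat{\g w}^T\g x|>M/(4\phi)$ with probability at least $\alpha/2$. With $\mathrm{poly}(1/(\alpha\delta))$ data, we get $M\leq\rho\leq4\phi M\leq D/\Delta$ with probability $1-\delta$. The rescaled modes $(\g w_q-\hat{\g w})/\rho$, which generate $\tilde y$, then lie in the unit ball and have diameter at least $\Delta$.

\emph{Splitting the modes.} With probability $1-\delta$, the set $\mathcal C$ has at most $k$ elements and is at Hausdorff distance at most $\epsilon$ from the set of rescaled modes. Its diameter is then at least $\Delta/2$. Therefore, the graph joining its points at distance less than $\Delta/(2k)$ is disconnected, which provides $\mathcal C_1$ and $\mathcal C_2$. Since $2\epsilon<\Delta/(2k)$, each rescaled mode is within $\epsilon$ of exactly one of these two sets. This splits the modes into two nonempty groups.

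\emph{Splitting the data.} Let $\g x\in\mathcal E$ and let the mode belong to group $b$. Then $|\tilde y-\g c^T\g x|\leq\epsilon$ for some $\g c\in\mathcal C_b$, and thus $|\tilde y-\g c'^T\g x|>\epsilon$ for every $\g c'$ in the other set. So a point is passed to call $b$ if and only if $\g x\in\mathcal E$ and its mode is in group $b$. This preserves the independence of $\g x$ and $q$. By a), under the original design,
\[
 \P(\g x\notin\mathcal E)\leq k^2\phi\,\frac{2\epsilon}{\Delta/(2k)}=\frac1{2k} .
\]
The invariant therefore holds at depth $r+1$.

\emph{Complexity.} There are fewer than $2k$ calls, each failing with probability at most $3\delta$, for a total of at most $0.06$. Since $k\leq1/\alpha$, each call uses $(d\phi/\alpha)^{\O(m)}$ data and operations. Until a failure occurs, obtaining one data point for a call takes on average at most $2/\alpha$ original data. By Markov's inequality, the total cost exceeds $25$ times the resulting bound with probability at most $0.04$.
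\end{proof}

As an example, for $k$ equally likely modes and a bounded design perturbed at scale $\sigma$, the cost is $(dk/\sigma)^{\O(\log k)}$. This is to be compared with $k^d$ for the RANSAC and $\binom{d+k}{k}$ for the algebraic method.

\paragraph{Remark} Rare modes can be allowed in exact recovery if all modes lie in the unit ball at mutual distances at least $D_0$. Let $\g w$ be within $\epsilon\leq D_0/2$ of a mode with $\pi_q\geq\alpha$. A point with $|y-\g w^T\g x|\leq\epsilon$ comes from another mode with probability at most $2\phi\epsilon/(\alpha D_0)$. For $\epsilon$ much smaller than $\alpha D_0/(dk\phi)$, interpolating $d$ such points gives $\g w_q$ exactly with high probability.

\subsection{Noisy data}

\begin{theorem}\label{thm:noisy}
Under Assumption~\ref{ass:design}, Problem~\ref{pb:noisy} can be solved with probability at least $9/10$ using $\big(d\phi k/(\eta\epsilon)\big)^{\O(\log k)}$ data and operations.
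\end{theorem}
\begin{proof}
Put $\epsilon'=\eta\epsilon^3/240$. Apply Lemma~\ref{lem:moments} and Proposition~\ref{prop:list} with $\alpha=\epsilon'/k$, accuracy $\epsilon'\eta$ and $\delta=1/30$, and project the list $\mathcal W$ onto the unit ball. For a probability vector $\g\theta$ indexed by $\mathcal W$, let $f_{\g\theta}(y\mid\g x)=\sum_{\g w}\theta_{\g w}\mathsf n_\eta(y-\g w^T\g x)$.

The modes with $\pi_q<\alpha$ have total probability at most $\epsilon'$, and $\|\Nor(a,\eta^2)-\Nor(0,\eta^2)\|_1\leq|a|/\eta$. Hence, for some $\g\theta$, $\int|f_{\g\theta}-f|\,dy\leq3\epsilon'$ for all $\g x$. As both densities are bounded by $1/\eta$, the risk $\mathcal R(\g\theta)=\E_{\g x}\int(f_{\g\theta}-f)^2dy$ has minimum at most $3\epsilon'/\eta$. Up to an additive constant,
\[
 \mathcal R(\g\theta)=\sum_{\g w,\g w'}\theta_{\g w}\theta_{\g w'}\,\E\,\mathsf n_{\sqrt2\eta}\big((\g w-\g w')^T\g x\big)-2\sum_{\g w}\theta_{\g w}\,\E\,\mathsf n_\eta(y-\g w^T\g x).
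\]
These are expectations of functions bounded by $1/\eta$. We estimate all of them within $\epsilon'/\eta$ on one new sample, with probability $29/30$. The empirical risk is then a convex quadratic, uniformly within $3\epsilon'/\eta$ of the expression above. Minimizing it over the simplex within $\epsilon'/\eta$ takes $\mathrm{poly}(|\mathcal W|/\epsilon')$ operations, and gives $\hat{\g\theta}$ with $\mathcal R(\hat{\g\theta})\leq10\epsilon'/\eta$.

Let $T=2/\sqrt\epsilon$. We use the Cauchy--Schwarz inequality for $|y|\leq1+T$ and Chebyshev's inequality for $|y|>1+T$, to get
\[
 \E_{\g x}\int|f_{\hat{\g\theta}}-f|\,dy\leq\sqrt{(2+2T)\,10\epsilon'/\eta}+2/T^2\leq\epsilon .\qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Both lower bounds follow the same plan. The slopes of the modes carry a secret but have the same low-degree moments for every secret. The intercepts are spread over a long arithmetic progression, which makes the effect of the higher moments negligible. The secret then only affects the output modulo the step of the progression. The slopes are provided by the next lemma.

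\begin{lemma}\label{lem:match}
For integers $n,c\geq1$, let $U=\{\g u\in\Z_{\geq0}^n:\sum_iu_i\leq c\}$ and $K=|U|=\binom{n+c}{c}$. For every $\g s\in\R^n$ with $\|\g s\|_1\leq1/(2\cdot4^cK)$, there is a probability distribution $\pi^{\g s}$ on $U$ such that
\[
 \sum_{\g u\in U}\pi^{\g s}_{\g u}\,p(\g u+\g s)=\frac1K\sum_{\g u\in U}p(\g u)\qquad\text{for all polynomials $p$ of degree at most $c$}.
\]
\end{lemma}
\begin{proof}
For any vector $\g t$, write $t_0=c-\sum_{i\geq1}t_i$. The polynomials $\ell_{\g u}(\g t)=\prod_{i=0}^n\binom{t_i}{u_i}$, $\g u\in U$, have degree $c$, and $\ell_{\g u}$ equals $1$ at $\g u$ and $0$ on the rest of $U$. They form the Lagrange basis of the polynomials of degree at most $c$. Set
\[
 \pi^{\g s}_{\g u}=\frac1K\sum_{\g v\in U}\ell_{\g u}(\g v-\g s).
\]
Interpolating $p(\cdot+\g s)$ gives the identity, and the case $p=1$ shows that the weights sum to one.

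For positivity, let $\g s\neq\g 0$ and $\g t=\g v-\lambda\g s/\|\g s\|_1$ with $\lambda\in\mathbb C$, $|\lambda|\leq1$. Then $|t_i|\leq v_i+1$ for $i=0,\dots,n$, so that $|\ell_{\g u}(\g t)|\leq\prod_i\binom{v_i+u_i}{u_i}\leq4^c$. The Schwarz lemma yields $|\ell_{\g u}(\g v-\g s)-\ell_{\g u}(\g v)|\leq2\cdot4^c\|\g s\|_1\leq1/K$. Hence $\pi^{\g s}_{\g u}\geq\pi^{\g 0}_{\g u}-1/K=0$.
\end{proof}

We also use Taylor's formula for Gaussian measures. Since $\int|\mathsf n_1^{(j)}|\leq\sqrt{j!}$, there are signed measures $\lambda_0,\dots,\lambda_c$, depending on $\sigma>0$ but not on $a$, such that
\begin{equation}\label{eq:taylor}
 \Big\|\Nor(a,\sigma^2)-\sum_{j=0}^ca^j\lambda_j\Big\|_1\leq|a/\sigma|^{c+1}\qquad\text{for all }a\in\R .
\end{equation}

\subsection{Statistical queries}

A statistical query algorithm \citep{Kearns98} accesses the data only by submitting functions $F(\g x,y)$ with values in $[-1,1]$. For each of them, it receives an arbitrary number within a tolerance $\tau$ of $\E F(\g x,y)$. The algorithm of Theorem~\ref{thm:approx} is of this type, as it only uses means of bounded functions.

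\begin{theorem}\label{thm:sq}
Let $k$ be large enough, $n=\lfloor(\log_2k)/15\rfloor$ and $d=n+1$. Let $\g x=(1,\g z)/\sqrt d$, where $\g z$ is either uniform on $[-1,1]^n$ or standard Gaussian. Consider a statistical query algorithm that, for every noiseless model with at most $k$ modes in the unit ball, finds with probability at least $1/2$ a vector within $1/k$ of some mode. Then it makes more than $2^{n^2/2}=k^{\Omega(\log k)}$ queries, or it uses a tolerance below $2^{-n^2/2}$.
\end{theorem}
\begin{proof}
We work with the regressor $(1,\g z)$ and rescale at the end. Put
\[
 \rho=2^{-5n},\qquad\gamma=2^{-8n},\qquad\sigma=2^{3n},\qquad\tau=2^{-n^2/2}.
\]
Draw $\g s\sim\Nor(\g 0,\rho^2\g I)$. With probability $1-o(1)$, $\|\g s\|_1\leq2^{-4n-1}$ and Lemma~\ref{lem:match} applies with $c=n$ and $K\leq4^n$. Let $B$ take its values in $\gamma\Z$ with probabilities proportional to $\mathsf n_\sigma$. Let $P_{\g s}$ be the law of $(\g z,y)$ with
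\[
 y=(\g u+\g s)^T\g z+B,\qquad\g u\sim\pi^{\g s} .
\]
The hard model is obtained by conditioning on $|B|\leq2^{4n}$, which changes $P_{\g s}$ by $e^{-\Omega(4^n)}$. It has at most $4^n(2^{12n+1}+1)\leq k$ modes, all of norm at most $2^{5n}$. Finally, let $\bar P_{\g s}$ be the law obtained with $\bar B\sim\Nor(0,\sigma^2)$ in place of $B$.

\emph{Continuous intercepts hide $\g s$.} Except with probability $e^{-\Omega(4^n)}$, $\|\g z\|_\infty\leq2^n$, and then $|(\g u+\g s)^T\g z|/\sigma\leq2^{-n}$. By~\eqref{eq:taylor}, the law of $(\g u+\g s)^T\g z+\bar B$ given $\g z$ and $\g u$ is within $2^{-n^2}$ of a polynomial of degree $n$ in $\g u+\g s$. By Lemma~\ref{lem:match}, the mean of this polynomial under $\pi^{\g s}$ does not depend on $\g s$. Hence $\|\bar P_{\g s}-\bar P_{\g 0}\|_1=\O(2^{-n^2})$.

\emph{A query does not see that $B$ is discrete.} Let $\kappa_0=2^n\gamma$ and let $\xi$ be an independent standard Gaussian variable. We have
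\[
 \mathsf n_\sigma(b)\,\mathsf n_{\kappa_0}(y-b)=\mathsf n_{\sqrt{\sigma^2+\kappa_0^2}}(y)\,\mathsf n_\varsigma(b-a_y)
\]
for some $a_y\in\R$, with $\varsigma=\sigma\kappa_0/\sqrt{\sigma^2+\kappa_0^2}\geq\kappa_0/2$. By Poisson summation, $\gamma\sum_{b\in\gamma\Z}\mathsf n_\varsigma(b-a)$ is within $e^{-\Omega(4^n)}$ of $1$ uniformly in $a$, and so is $\gamma\sum_{b\in\gamma\Z}\mathsf n_\sigma(b)$. The laws of $B+\kappa\xi$ and $\bar B+\kappa\xi$ are thus within $e^{-\Omega(4^n)}$ for $\kappa=\kappa_0$. By convolution, the same holds for all $\kappa\geq\kappa_0$.

Fix a query $F$ and $\g u\in U$, and define
\[
 H_{\g z}(a)=\E_BF(\g z,a+\g u^T\g z+B)-\E_{\bar B}F(\g z,a+\g u^T\g z+\bar B),\qquad e_{\g u}(\g s)=\E_{\g z}H_{\g z}(\g s^T\g z).
\]
Then $|H_{\g z}|\leq2$ and, for an independent copy $\g z'$ of $\g z$,
\[
 \E_{\g s}\,e_{\g u}(\g s)^2=\E_{\g z,\g z'}\E_{\g s}\,H_{\g z}(\g s^T\g z)H_{\g z'}(\g s^T\g z').
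\]
Given $\g z$, $\g z'$ and $\g s^T\g z$, the variable $\g s^T\g z'$ is Gaussian with standard deviation $\kappa=\rho\,\mathrm{dist}(\g z',\R\g z)$. If $\kappa\geq\kappa_0$, the conditional mean of $H_{\g z'}(\g s^T\g z')$ is therefore at most $e^{-\Omega(4^n)}$ in absolute value. Otherwise, $\g z'$ lies within $2^{-2n}$ of the line $\R\g z$. For both designs, this has probability at most $\sqrt n\,2^{-2n(n-1)}$. Hence $\E_{\g s}e_{\g u}(\g s)^2\leq2^{-1.9n^2}$ for large $n$.

The means of $F$ under $P_{\g s}$ and $\bar P_{\g s}$ differ by at most $\max_{\g u}|e_{\g u}(\g s)|$. By Markov's inequality, this maximum exceeds $\tau/2$ with probability at most $4^{n+1}2^{-0.9n^2}$.

\emph{Conclusion.} Suppose that the algorithm makes at most $1/\tau$ queries of tolerance at least $\tau$, and answer each of them with its mean under $\bar P_{\g 0}$. The queries and the output are then independent of $\g s$. By a union bound, all the answers are valid for the hard model with probability $1-o(1)$. Now divide the regressor by $\sqrt d$ and the modes by $2^{5n}$, which only rescales the data. An output within $1/k$ of a mode locates some $\g u+\g s$ within $2^{-10n}$. As the output is independent of $\g s$, this has probability at most $4^n(2^{-10n}/\rho)^n=o(1)$.
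\end{proof}

For the uniform design, Proposition~\ref{prop:smooth} and Theorem~\ref{thm:approx} with $\alpha=\epsilon=1/k$ solve this task with $k^{\O(\log k)}$ queries of tolerance $k^{-\O(\log k)}$. Its statistical query complexity is thus $k^{\Theta(\log k)}$.

\paragraph{Remark} Lattice reduction can bypass statistical query bounds on noiseless data with an arithmetic structure, such as those above \citep{Song21}. Theorem~\ref{thm:sq} remains true when independent noise is added to the outputs, since a query can simulate this noise. The next result applies to all algorithms.

\subsection{Reduction from parities with noise}

In the problem of learning parities with noise (LPN), one receives pairs $(\g a,b)$ with $\g a$ uniform in $\{0,1\}^n$. Either $b=\g a^T\g s+e \bmod 2$, for a fixed unknown $\g s\in\{0,1\}^n$ and independent bits $e$ of mean $1/10$, or $b$ is an independent uniform bit. The task is to tell the two cases apart with constant advantage. The algorithm of \cite{Blum03} takes time $2^{\O(n/\log n)}$. It is a standard cryptographic assumption that polynomial time does not suffice. The subexponential version of the assumption rules out time $2^{n^\kappa}$ for some $\kappa>0$.

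\begin{theorem}\label{thm:lpn}
Suppose that, under Assumption~\ref{ass:design}, Problem~\ref{pb:noisy} with $\epsilon=1/10$ can be solved with probability $9/10$ in time $(d\phi k/\eta)^{\omega_k}$, including the time to sample once from $\hat f$.
\begin{itemize}
\item[i)] If $\omega_k$ is bounded, then LPN can be solved in polynomial time.
\item[ii)] If $\omega_k=o(\log k/\log\log k)$, then LPN can be solved in time $\O(2^{n^\kappa})$ for every $\kappa>0$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The model.} Let $c\geq1$ be an integer. Apply Lemma~\ref{lem:match} in dimension $n+1$ and degree $2c$, so that $K\leq(n+2)^{2c}$, and put
\[
 G=2(n+1)16^cK,\qquad H=2cG+n+1,\qquad J=100H^2 .
\]
For $\g t\in\{0,1\}^{n+1}$, let $\Lambda_{\g t}$ be the law of $\g t+G\g u$ with $\g u\sim\pi^{\g t/G}$. It is supported on at most $K$ nonnegative integer vectors, all congruent to $\g t$ modulo $2$ and of $\ell_1$-norm at most $H$. Its moments of degree at most $2c$ do not depend on $\g t$. Let $B$ be twice the sum of $c+1$ independent uniform elements of $\{0,\dots,J-1\}$.

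The regressor is $(1,\g a+\g z/J)$, with $\g z$ uniform on $[-1,0]^n$. To draw a mode, draw $e$, then $\g v\sim\Lambda_{(e,\g s)}$, and add $B$ to the first coordinate of $\g v$. With noise level $1/10$, the output is
\begin{equation}\label{eq:lpn}
 y=(1,\g a)^T\g v+B+(0,\g z)^T\g v/J+\xi/10 .
\end{equation}
There are at most $k=J^2$ modes, all of norm at most $J^2$, and $\g a+\g z/J$ is $J$-smooth. After rescaling, Proposition~\ref{prop:smooth} shows that this is an instance of Problem~\ref{pb:noisy} satisfying Assumption~\ref{ass:design}, with $d\phi k/\eta\leq J^{C_0}$ for an absolute constant $C_0$.

\emph{Simulating the data.} Given an LPN pair $(\g a,b)$, draw $\g z$, $B$, $\xi$ and $\g v\sim\Lambda_{(b,\g 0)}$, and compute $y$ by~\eqref{eq:lpn}. This does not use $\g s$. We compare the result with the model for fixed $\g a$, $\g z$ and $e$, with $b=\g a^T\g s+e\bmod2$. Under both $\Lambda_{(e,\g s)}$ and $\Lambda_{(b,\g 0)}$, we have $(1,\g a)^T\g v=b+2r$, where $r$ is an integer in $[0,H]$ given by the same affine function of $\g v$.

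Let $\lambda$ be the law of $b+B$ and let $T$ be the shift by $2$. Newton's formula reads
\[
 T^r=\sum_{j=0}^c\binom rj(T-1)^j+(T-1)^{c+1}\sum_{l=0}^{r-c-1}\binom{r-1-l}{c}T^l .
\]
The coefficients of the last sum add up to $\binom{r}{c+1}\leq H^{c+1}$. Applying one factor $T-1$ to each uniform summand of $B$ gives $\|(T-1)^{c+1}\lambda\|_1\leq(2/J)^{c+1}$. Hence $T^r\lambda$ is within $\zeta=J^{-(c+1)/2}$ of a polynomial of degree at most $c$ in $\g v$. By~\eqref{eq:taylor}, so is the law of $(0,\g z)^T\g v/J+\xi/10$, because $(10H/J)^{c+1}=\zeta$.

The law of $y$ given $\g v$ is the convolution of these two laws. It is thus within $3\zeta$ of a polynomial of degree at most $2c$ in $\g v$, whose mean is the same under $\Lambda_{(e,\g s)}$ and $\Lambda_{(b,\g 0)}$. So the law of a simulated data point is within $6\zeta$ of that of the model.

\emph{The distinguisher.} Assume that $C_0\omega_k\leq c/4$. Run the learner on simulated data, and stop it after $J^{c/4}$ steps. In the parity case, its entire input is within $6\zeta J^{c/4}=o(1)$ of genuine data, so it succeeds with probability $9/10-o(1)$. Take a new pair $(\g a,b)$, draw $\g z$, sample $y$ from $\hat f$, undo the rescaling, and predict $b$ by the parity of the integer nearest to $y$.

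Under~\eqref{eq:lpn}, this parity equals $\g a^T\g s\bmod2$ with probability at least $0.89$. Under a successful $\hat f$, it does so with probability at least $0.84$. The prediction is thus correct with probability at least $(9/10-o(1))\cdot0.84\cdot0.9>2/3$ in the parity case, against exactly $1/2$ in the uniform case. The total time is $J^{\O(c)}$, and $c\leq\log_2J=\O(c\log n)$.

For i), take $c$ to be a large constant. For ii), take $c=\lceil n^{\kappa/3}\rceil$. Then $\log k/\log\log k=\O(c/\kappa)$, so that $C_0\omega_k\leq c/4$ for large $n$, and the time is $2^{\O(c^2\log n)}=\O(2^{n^\kappa})$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

When the modes of a switching regression are drawn at random, an exponential cost in the dimension or in the number of modes can be avoided without any knowledge of the design beyond mild anti-concentration. An exponent of order $\log k$ suffices for approximate recovery, exact recovery and density estimation. It is optimal for approximate recovery by statistical queries, and nearly optimal for density estimation if LPN is subexponentially hard.

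Several points remain open. The hard instances contain modes of very small probability, so they do not show that Theorem~\ref{thm:exact} is optimal when all modes are equally likely. We also do not know whether density estimation remains quasi-polynomial without Assumption~\ref{ass:design}. Finally, the constants in our exponents are large, and we have not tested the algorithms numerically.

\begin{thebibliography}{99}

\bibitem[Bako(2011)]{Bako11}
L.~Bako. Identification of switched linear systems via sparse optimization. \emph{Automatica}, 47, 2011.

\bibitem[Blum et~al.(2003)]{Blum03}
A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM}, 50, 2003.

\bibitem[Bruna et~al.(2021)]{Bruna21}
J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.

\bibitem[Cao et~al.(2027)]{Cao27}
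Y.~Cao, H.~Qi, and H.~Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2027.

\bibitem[Chaganty and Liang(2013)]{Chaganty13}
A.~T. Chaganty and P.~Liang. Spectral experts for estimating mixtures of linear regressions. In \emph{ICML}, 2013.

\bibitem[Chen et~al.(2020)]{Chen20}
S.~Chen, J.~Li, and Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. In \emph{STOC}, 2020.

\bibitem[Diakonikolas and Kane(2020)]{DK20}
I.~Diakonikolas and D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In \emph{FOCS}, 2020.

\bibitem[Diakonikolas and Kane(2025)]{DK25}
I.~Diakonikolas and D.~M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. In \emph{FOCS}, 2025.

\bibitem[Diakonikolas et~al.(2017)]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

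\bibitem[Diakonikolas et~al.(2025)]{DGKLP25}
I.~Diakonikolas, C.~Gao, D.~M. Kane, J.~Lafferty, and A.~Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. In \emph{NeurIPS}, 2025.

\bibitem[Fischler and Bolles(1981)]{Fischler81}
M.~A. Fischler and R.~C. Bolles. Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography. \emph{Communications of the ACM}, 24, 1981.

\bibitem[Karmalkar et~al.(2019)]{Karmalkar19}
S.~Karmalkar, A.~Klivans, and P.~Kothari. List-decodable linear regression. In \emph{NeurIPS}, 2019.

\bibitem[Kearns(1998)]{Kearns98}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.

\bibitem[Lauer(2016)]{Lauer16}
F.~Lauer. On the complexity of switching linear regression. \emph{Automatica}, 74, 2016.

\bibitem[Lauer(2018)]{Lauer18}
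F.~Lauer. On the exact minimization of saturated loss functions for robust regression and subspace estimation. arXiv:1806.05833, 2018.

\bibitem[Li and Liang(2018)]{Li18}
Y.~Li and Y.~Liang. Learning mixtures of linear regressions with nearly optimal complexity. In \emph{COLT}, 2018.

\bibitem[Raghavendra and Yau(2020)]{Raghavendra20}
P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. In \emph{SODA}, 2020.

\bibitem[Song et~al.(2021)]{Song21}
M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. In \emph{NeurIPS}, 2021.

\bibitem[Vidal et~al.(2003)]{Vidal03}
R.~Vidal, S.~Soatto, Y.~Ma, and S.~Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In \emph{IEEE CDC}, 2003.

\bibitem[Yi et~al.(2014)]{Yi14}
X.~Yi, C.~Caramanis, and S.~Sanghavi. Alternating minimization for mixed linear regression. In \emph{ICML}, 2014.

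\end{thebibliography}

\end{document}
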